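\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Exact approximation exponents for topological DeepONets and a characterization of nuclear spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
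Topological DeepONets approximate every continuous operator on a compact subset
$V$ of a locally convex space $X$. We determine how fast they approximate
analytic operators. Let $s(V)$ be the worst decay exponent of the Kolmogorov
widths of the continuous linear images of $V$ in Hilbert space. Our main theorem
shows that, if $s(V)>1/2$, every analytic operator with values in a Hilbert space
is uniformly approximated by networks with $n$ branch neurons at every rate
$n^{-\alpha}$, $\alpha<s(V)$. No assumption is made on $X$ or on the shape of $V$.
The exponent is optimal for each $V$. For convex $V$ it is optimal even for
scalar polynomials and arbitrary continuous activations. The threshold $1/2$
cannot be lowered. As a consequence, a Fr\'echet space is either nuclear, and then
all analytic operators are approximated faster than any power of $n$ on all compact
sets, or it contains a compact convex set on which no algebraic rate holds for all
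polynomials.
\end{abstract}

\section{Introduction}

Many problems in scientific computing ask for a nonlinear map between spaces of
functions, such as the map from the coefficient of a differential equation to its
solution. Chen and Chen \cite{Chen} proved that a continuous map of this kind can
be approximated on a compact set $V$ of continuous functions by sums
\begin{equation}\label{eq:cc}
\sum_{i=1}^n c_i\,\sigma\bigl(f_i(u)-\theta_i\bigr)\,\sigma(\omega_i\cdot y+\zeta_i),
\end{equation}
where each $f_i(u)$ is a linear combination of point values of $u$. Their theorem
underlies the DeepONet architecture \cite{Lu}, in which the first factor belongs
to the \emph{branch} and the second to the \emph{trunk}. Ismailov \cite{Ism}
extended it to compact subsets of any locally convex space $X$ by allowing
arbitrary functionals $f_i\in X^*$. He called the resulting networks
\emph{topological DeepONets}. A related encoding theorem is due to Oliveira and
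Pestov \cite{OP}, and fixed and adaptive choices of the functionals are studied
in \cite{SK}.

Universality holds in the same form in every locally convex space. It therefore
does not tell us how large $n$ has to be, or whether anything is gained in the
non-normable spaces $\mathcal S(\R^d)$ and $\mathcal D(U)$ that motivate \cite{Ism}.

For Lipschitz or finitely differentiable operators the required size is in
general exponential \cite{LS,Lan}; see \cite{LiuShen} for recent estimates in
terms of the widths and entropy of the input set. The principal class with
algebraic rates is that of analytic operators, which includes many solution
operators of elliptic and parabolic equations \cite{CDS,SZ,LMK,HSZ}. In these
works the inputs are parametrized by a basis or a frame. For instance, if the
$j$th coordinate of an input in a Hilbert space is bounded by $j^{-r}$, the
uniform estimate of Herrmann, Schwab and Zech \cite{HSZ} has input exponent $r-1$.
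For a general compact subset $V$ of a Banach space, Cohen and DeVore \cite{CD}
proved that if the Kolmogorov widths of $V$ are $O(n^{-\kappa})$, then those of a
holomorphic image of $V$ are $O(n^{-\alpha})$ for $\alpha<\kappa-1$. This bounds
the number of trunk functions, but not the size of the branch.

Our aim is to find the exact exponent for an individual compact set in an
arbitrary locally convex space. It turns out not to be the exponent of the widths
of $V$ in $X$. It is
\[
s(V)=\sup\bigl\{\alpha\ge0:\ d_n(AV)=O(n^{-\alpha})\text{ for every continuous
linear }A:X\to\ell_2\bigr\}.
\]
We prove the following statements for the usual smooth activations.

\begin{itemize}
\item[1)] If $s(V)>1/2$, every analytic operator with values in a Hilbert space
is approximated with $n$ branch neurons at every rate $n^{-\alpha}$,
$\alpha<s(V)$ (Theorem~\ref{thm:upper}). For sufficiently smooth outputs this
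rate is attained by sums \eqref{eq:cc} with $n$ terms in all
(Corollary~\ref{cor:cc}).
\item[2)] No exponent larger than $s(V)$ is possible. If $V$ is convex, this is
true already for scalar polynomials, even when each neuron has its own arbitrary
continuous activation (Theorem~\ref{thm:lower}).
\item[3)] For every $s_0<1/2$ there is a polynomial that is approximated
arbitrarily slowly on suitable compact convex sets with $s(V)\ge s_0$ (Example~4).
\item[4)] A Fr\'echet space has a positive exponent on each of its compact sets
if and only if it is nuclear, and then all rates are superalgebraic
(Theorem~\ref{thm:nuclear}).
\end{itemize}

Thus, above the threshold, analytic operators into Hilbert space have the same
worst-case exponent as linear ones. In a Banach space, $s(V)$ lies between
$\kappa$ and $\kappa+1/2$, where $\kappa$ is the width exponent of $V$, and both
ends occur. So for Hilbert outputs the loss of one power in \cite{CD} is replaced
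by a gain of up to one half, and the rate is realized by a branch with one hidden
layer. Statement 4) identifies an advantage of non-normable spaces, since
$\mathcal S(\R^d)$ and $\mathcal D(U)$ are nuclear and no infinite-dimensional
Banach space is.

The proofs draw on several known ideas. The quantities $\sup_{\|A\|\le1}d_n(AV)$
are the Chang, or dual Weyl, numbers of operator theory \cite{PieE}.
Theorem~\ref{thm:factor} is close to the classical relations between Weyl numbers
and $2$-summing operators; we prove it directly and claim no priority for it as a
statement about linear operators. Dyadic decomposition of tensor powers is
standard in the theory of $s$-numbers \cite{Kon}. The greedy step is that of
\cite{VKKV}, and the passage from polynomials to networks is that of \cite{Mha}.
Sign counting was used for ridge functions by Maiorov \cite{Mai}. The positive
half of 4) is related to the nuclearity of spaces of holomorphic functions, proved
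by Boland and Waelbroeck (see \cite{Din}).

Section~2 gives the definitions and places $V$ inside a suitable Hilbert space.
Section~3 contains the approximation theorems and their corollaries. In Section~4
we compute $s(V)$ in concrete spaces and show that the hypotheses are sharp.

\section{Topological networks and Hilbert images of compact sets}

In what follows, $X$ is a real Hausdorff locally convex space and $Y$ is a real
Banach space. For a continuous seminorm $p$ on $X$, we write $X_p$ for the
completion of $X/\ker p$ and $\pi_p:X\to X_p$ for the canonical map. The
activation $\sigma\in C(\R)$ is assumed to be infinitely differentiable and not a
polynomial on some open interval. The logistic function, $\tanh$, softplus and
GELU are examples. The letter $C$ denotes constants independent of $n$.

\begin{definition}[Topological network and best approximation]
A \emph{topological network with $n$ neurons} is a map
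\[
\widehat G(u)=\sum_{i=1}^n\sigma\bigl(f_i(u)-\theta_i\bigr)\,t_i,
\qquad f_i\in X^*,\quad\theta_i\in\R,\quad t_i\in Y.
\]
For $V\subset X$ and $G:V\to Y$ we put
$E_n(G,V)=\inf_{\widehat G}\sup_{u\in V}\|G(u)-\widehat G(u)\|$.
\end{definition}

\begin{remark}
For $Y=\R^m$ these are the networks of \cite{Ism}. If $Y$ is a function space in
which Euclidean networks are dense, such as $C(K)$ or $L_2(K)$ with
$K\subset\R^d$ compact, the $t_i$ can be taken to be trunk networks without
changing $E_n$. Then $\widehat G$ is a topological DeepONet with $n$ branch
neurons and $n$ trunk outputs.
\end{remark}

Let $V$ be bounded. We call a linear functional on $\spn V$ \emph{admissible} if
it is a uniform limit on $V$ of elements of $X^*$. Admissible functionals form a
linear space. Since $\sigma$ is continuous, allowing them in a network does not
change $E_n(G,V)$.

\begin{lemma}\label{lem:poly}
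A real polynomial of degree at most $D$ in $m$ admissible functionals is a uniform
limit on $V$ of scalar networks with $(D+1)^{m+1}$ neurons.
\end{lemma}

\begin{proof}
Powers of linear forms span the polynomials. Hence our polynomial is a linear
combination of at most $(D+1)^m$ functions $f^k$ with $f$ admissible and $k\le D$.
Choose $b$ in the interval of smoothness with $\sigma^{(k)}(b)\ne0$. As $h\to0$,
\[
h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma\bigl(jhf(u)+b\bigr)
\longrightarrow\sigma^{(k)}(b)f(u)^k
\]
uniformly on $V$. Thus each power requires at most $D+1$ neurons.
\end{proof}

\begin{definition}[Analytic operator]
Let $\Omega\subset X$ be open. An operator $G:\Omega\to Y$ is \emph{analytic} if
for each $a\in\Omega$ there are a continuous seminorm $p$, a number $M$ and
symmetric $k$-linear maps $L_{a,k}:X^k\to Y$ such that
\begin{equation}\label{eq:coef}
\|L_{a,k}(h_1,\dots,h_k)\|\le M\,p(h_1)\cdots p(h_k),\qquad k\ge0,
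\end{equation}
and every $u$ with $p(u-a)<1$ belongs to $\Omega$ and satisfies
\begin{equation}\label{eq:series}
G(u)=\sum_{k\ge0}L_{a,k}(u-a,\dots,u-a).
\end{equation}
\end{definition}

In a Banach space this is the usual notion. The radius of convergence is absorbed
in $p$ and may be arbitrarily small.

Let $\mathcal A(V,p,M)$ be the class of maps $G:V\to Y$ that have, at every
$a\in V$, an expansion \eqref{eq:coef}--\eqref{eq:series} with the given $p$ and
$M$, valid for $u\in V$ with $p(u-a)<1$. If $G$ is analytic near a compact set
$V$, then
\begin{equation}\label{eq:uniform}
G\in\mathcal A\bigl(V+\{p<\delta\},\,p,\,M\bigr)
\quad\text{for some $p$, $M$ and $\delta>0$.}
\end{equation}
Indeed, cover $V$ by finitely many sets $\{u:p_i(u-a_i)<1/2\}$, where $p_i,M_i$
are the data at $a_i$. Re-expand the series at a point of such a set. Since
$\sum_{l\ge k}\binom lk2^{k-l}=2^{k+1}$, we may take $p=2\max_i p_i$ and
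$M=2\max_i M_i$. By compactness, the union of these sets contains
$V+\{p<\delta\}$ for small $\delta$.

A map in $\mathcal A(V,p,M)$ factors through $\pi_pV$, and the maps $L_{a,k}$
extend to $X_p$. A network on $X_p$ composed with $\pi_p$ is a network on $X$.
Upper bounds for $E_n$ can therefore be proved in the Banach space $X_p$.

Recall that the Kolmogorov widths of a subset $B$ of a normed space $Z$ are
\[
d_n(B)=d_n(B)_Z=\inf_{\dim F\le n}\ \sup_{z\in B}\dist(z,F),\qquad n\ge0,
\]
where $F$ ranges over linear subspaces of $Z$.

\begin{definition}[Hilbert exponent]
For a bounded set $V\subset X$, the \emph{Hilbert exponent} $s(V)\in[0,\infty]$ is
the supremum of those $\alpha\ge0$ for which $d_n(AV)=O(n^{-\alpha})$ for every
continuous linear map $A$ from $X$ into a Hilbert space.
\end{definition}

From now on, $A$ always denotes a linear map into a Hilbert space.

\begin{lemma}\label{lem:ub}
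Let $0<\alpha<s(V)$ and let $p$ be a continuous seminorm. There is a constant $C$
such that $d_n(AV)\le C(n+1)^{-\alpha}$ for all $n\ge0$ and all $A$ with
$\|Ax\|\le p(x)$ on $X$.
\end{lemma}

\begin{proof}
Otherwise there are such maps $A_j$ with $\sup_n(n+1)^\alpha d_n(A_jV)\ge4^j$. The
orthogonal sum $A=\bigoplus_{j\ge1}2^{-j}A_j$ is continuous, and
$d_n(AV)\ge2^{-j}d_n(A_jV)$ for every $j$. This contradicts $\alpha<s(V)$.
\end{proof}

The next theorem splits the exponent into two parts. One half is used to make all
maps $A$ Hilbert--Schmidt at the same time. The rest remains as decay of widths.

\begin{theorem}\label{thm:factor}
Let $V$ be a bounded subset of a Banach space $X$ and let $1/2<\alpha<s(V)$. There
is a separable Hilbert space $(H,|\cdot|)$ with $V\subset H\subset X$ such that
$\|x\|\le|x|$ on $H$,
\begin{equation}\label{eq:HS}
\|A|_H\|_{\HS}\le\|A\|\quad\text{for every bounded map $A$ on $X$},
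\end{equation}
and $d_n(V)_H\le C(n+1)^{1/2-\alpha}$ for all $n\ge0$.
\end{theorem}

\begin{proof}
Put $\vartheta=1/(2\alpha+1)$. We first consider a finite set $F\subset V$ with
$E=\spn F\ne\{0\}$, and fix a basis of $E$.

Let $\mathcal Q$ be the set of matrices of the restrictions to $E$ of those
quadratic forms $q$ on $X$ that satisfy $0\le q(x)\le\|x\|^2$. These forms are
exactly the functions $\|Ax\|^2$ with $\|A\|\le1$. The set $\mathcal Q$ is convex,
and it is compact by Tychonoff's theorem. By the Hahn--Banach theorem it contains
a positive definite matrix $Q_0$. Let $\mathcal S$ be the convex hull of the
matrices $uu^T$, $u\in F$. It too contains a positive definite matrix $S_0$.

Let $Q\in\mathcal Q$ correspond to $A$, and let $S=\sum_uc_uuu^T\in\mathcal S$.
The nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $QS$ are those of the
operator $\sum_uc_u\,Au\otimes Au$. Therefore
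\[
\sum_{i>n}\lambda_i=\min_{\dim Z\le n}\sum_uc_u\dist(Au,Z)^2\le d_n(AV)^2.
\]
Fix $\alpha<\alpha'<s(V)$. Lemma~\ref{lem:ub} with $n=\lfloor i/2\rfloor$ gives
$\lambda_i\le Ci^{-2\alpha'-1}$. Hence
\begin{equation}\label{eq:Phi}
\Phi(Q,S):=\sum_i\lambda_i^\vartheta\le C_0,
\end{equation}
where $C_0$ does not depend on $F$, $Q$ or $S$.

Let $(Q,S)$ maximize $\Phi$ on the compact convex set
$\frac12(Q_0+\mathcal Q)\times\frac12(S_0+\mathcal S)$. Both $Q$ and $S$ are
positive definite, and $\Phi$ does not depend on the basis of $E$. We may thus use
a basis $(b_i)$ in which $Q=I$ and $S=\Lambda=\operatorname{diag}(\lambda_i)$. Then
\[
\Phi(I,S')=\tr\bigl[(S')^\vartheta\bigr],\qquad
\Phi(Q',\Lambda)=\tr\bigl[(\Lambda^{1/2}Q'\Lambda^{1/2})^\vartheta\bigr].
\]
For symmetric $B$, the derivative of $\tr[(\Lambda+tB)^\vartheta]$ at $t=0$ is
$\vartheta\tr(\Lambda^{\vartheta-1}B)$. Maximality therefore implies
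\[
\tr(\Lambda^{\vartheta-1}S')\le\tr\Lambda^\vartheta\le C_0,\qquad
\tr(\Lambda^{\vartheta}Q')\le\tr\Lambda^\vartheta\le C_0
\]
for all $S'\in\frac12(S_0+\mathcal S)$ and $Q'\in\frac12(Q_0+\mathcal Q)$. Dropping
the nonnegative contributions of $S_0$ and $Q_0$, we get
\begin{equation}\label{eq:first-order}
\sum_i\lambda_i^{\vartheta-1}u_i^2\le2C_0\quad(u\in F),\qquad
\sum_i\lambda_i^\vartheta\|Ab_i\|^2\le2C_0\|A\|^2,
\end{equation}
where $u_i$ are the coordinates of $u$.

Define $U_F:E\to\ell_2$ by $(U_Fx)_i=(2C_0)^{1/2}\lambda_i^{-\vartheta/2}x_i$ for
$i\le\dim E$, the other coordinates being zero. The second inequality in
\eqref{eq:first-order} says that $\|AU_F^{-1}\|_{\HS}\le\|A\|$ on $U_FE$. Taking
for $A$ a norming functional, we see that $\|x\|\le\|U_Fx\|_2$. By \eqref{eq:Phi}
we have $i\le C_0\lambda_i^{-\vartheta}$. Since $2\alpha-1>0$ and
$2\alpha\vartheta=1-\vartheta$, the first inequality in \eqref{eq:first-order} gives
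\begin{equation}\label{eq:ellipsoid}
\sum_ii^{2\alpha-1}(U_Fu)_i^2
\le2C_0^{2\alpha}\sum_i\lambda_i^{\vartheta-1}u_i^2\le4C_0^{2\alpha+1},
\qquad u\in F.
\end{equation}

We now let $F$ increase. Inequality \eqref{eq:ellipsoid} defines a compact
ellipsoid in $\ell_2$ that does not depend on $F$. Along a subnet of the finite
subsets of $V$, the vectors $U_Fx$ therefore converge in norm for every
$x\in\spn V$. The limit $U$ is linear, maps $V$ into the same ellipsoid, and
satisfies $\|x\|\le\|Ux\|_2$. Its inverse extends to a contraction $W:H_0\to X$,
where $H_0$ is the closure of $U(\spn V)$.

Suppose that $x_1,\dots,x_l\in\spn V$ and that $Ux_1,\dots,Ux_l$ are orthonormal.
The Gram matrices $\Gamma_F$ of the vectors $U_Fx_j$ tend to the identity, and
$\sum_j\|Ax_j\|^2\le\|A\|^2\|\Gamma_F\|$. Since $H_0$ has an orthonormal basis
contained in $U(\spn V)$, it follows that $\|AW\|_{\HS}\le\|A\|$.

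Finally, let $H=WH_0$, with the norm that makes $W:H_0\ominus\ker W\to H$ an
isometry. Then \eqref{eq:HS} holds. Under this isometry $V$ corresponds to an
orthogonal projection of $UV$. Hence
$d_n(V)_H\le d_n(UV)_{\ell_2}\le C(n+1)^{1/2-\alpha}$ by \eqref{eq:ellipsoid}.
\end{proof}

\begin{remark}\label{rem:kappa}
In a Banach space, let $\kappa(V)$ be the supremum of the $\alpha\ge0$ with
$d_n(V)_X=O(n^{-\alpha})$. Theorem~\ref{thm:factor} shows that
$\kappa(V)\le s(V)\le\kappa(V)+1/2$.
\end{remark}

Property \eqref{eq:HS} passes from linear to multilinear maps with no loss in the
constant, and this is what makes it useful for analytic operators. For a
$k$-linear map $T$ on $H$ with values in a Hilbert space, put
$\|T\|_{\HS}^2=\sum\|T(e_{i_1},\dots,e_{i_k})\|^2$, where $(e_i)$ is an orthonormal
basis. The sum is unchanged if the basis is changed in any of the arguments.

\begin{lemma}\label{lem:multi}
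Let $Y$ be a Hilbert space and let $k\ge1$.
\begin{itemize}
\item[1)] If \eqref{eq:HS} holds, every bounded $k$-linear map $L:X^k\to Y$
satisfies $\|L|_{H^k}\|_{\HS}\le\|L\|$.
\item[2)] If $T:H^k\to Y$ is $k$-linear, $\|T\|_{\HS}<\infty$ and $\nu\ge1$ is an
integer, there is a sum $T'$ of at most $\nu$ maps
$\langle\cdot,v_1\rangle\cdots\langle\cdot,v_k\rangle\,t$ such that
$\|T-T'\|\le\nu^{-1/2}\|T\|_{\HS}$.
\end{itemize}
\end{lemma}

\begin{proof}
1) The case $k=1$ is \eqref{eq:HS}. By induction, the map
$Ax=(L(x,e_{i_2},\dots,e_{i_k}))_{i_2,\dots,i_k}$ acts from $X$ into the Hilbert
space $\ell_2(Y)$ with norm at most $\|L\|$. Apply \eqref{eq:HS} to it.

2) Start with $R=T$. If there are unit vectors $v_j$ such that
$t=R(v_1,\dots,v_k)$ has norm greater than $\nu^{-1/2}\|T\|_{\HS}$, subtract
$\langle\cdot,v_1\rangle\cdots\langle\cdot,v_k\rangle\,t$ from $R$. In bases
beginning with $v_1,\dots,v_k$ this deletes one entry, so $\|R\|_{\HS}^2$ decreases
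by $\|t\|^2$. The procedure stops after fewer than $\nu$ steps.
\end{proof}

\section{DeepONets and the approximation of analytic operators}

We begin with the construction of the networks.

\begin{proposition}\label{prop:construction}
Let $X$ be a Banach space and let $H\subset X$ be a Hilbert space with
$\|x\|\le|x|$. Suppose that $V\subset H$ and $d_n(V)_H\le C(n+1)^{-\beta}$ for all
$n\ge0$, where $\beta>0$. Put $\mu=1/2$ if $Y$ is a Hilbert space and
\eqref{eq:HS} holds, and $\mu=0$ otherwise. Then for $0<\alpha<\beta+\mu$ there is
a constant $C$ such that
\[
E_n(G,V)\le CM(n+1)^{-\alpha}
\]
for all $n\ge0$, all $M$ and all $G\in\mathcal A(V,\|\cdot\|,M)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Coordinates.} For $j\ge0$ choose a subspace $F_j\subset H$ of
dimension at most $2^j$ that approximates $V$ within $C2^{-\beta j}$. Let $P_j$ be
the orthogonal projection onto
$(F_0+\dots+F_j)\ominus(F_0+\dots+F_{j-1})$. Then
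\begin{equation}\label{eq:blocks}
\operatorname{rank}P_j\le2^j,\qquad u=\sum_jP_ju,\qquad
|P_ju|\le C2^{-\beta j}\quad(u\in V).
\end{equation}
Choose $0<\gamma<\beta'<\beta$ with $\rho:=\gamma+\mu>\alpha$. Put
$\tau_j=c\,2^{-\beta'j}$, where $0<c\le1$ is so small that
$\sum_j2^j\tau_j^{1/\gamma}\le1$. For $h\in\spn V$, and also for $h$ in the sum of
finitely many of the spaces $P_jH$, define
\[
w(h)=\sum_j\frac{P_jh}{\tau_j},\qquad |h|_*=\sum_j\frac{|P_jh|}{\tau_j}.
\]
Both series converge uniformly on $V$, and $|h|_*$ dominates $\|h\|$ and $|w(h)|$.

Since $X^*$ separates the points of $H$, its restrictions are norm dense in $H^*$.
Thus all elements of $H^*$ are admissible. By uniform convergence, so is
$h\mapsto\langle w(h),v\rangle$ for each $v\in H$.

\medskip
\emph{Step 2. One homogeneous term.} Let $L:X^k\to Y$ be bounded and $k$-linear,
$k\ge1$, and let $\nu\ge1$ be an integer. We claim that there is a sum $\Pi(h)$ of
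at most $2^{k+1}\nu$ terms $f(h)^kt$, with $f$ admissible and $t\in Y$, such that
\begin{equation}\label{eq:homog}
\|L(h,\dots,h)-\Pi(h)\|\le\|L\|\,\nu^{-\rho}\,|h|_*^k,\qquad h\in\spn V.
\end{equation}

Write $w=w(h)$ and $\tau_{\mathbf j}=\tau_{j_1}\cdots\tau_{j_k}$. Then
\[
L(h,\dots,h)=\sum_{\mathbf j}\tau_{\mathbf j}\,L(P_{j_1}w,\dots,P_{j_k}w).
\]
By the choice of $c$,
\[
\sum_{\tau_{\mathbf j}>\nu^{-\gamma}}2^{j_1+\dots+j_k}
\le\nu\Bigl(\sum_j2^j\tau_j^{1/\gamma}\Bigr)^k\le\nu.
\]
After expansion in orthonormal bases of the spaces $P_jH$, the terms with
$\tau_{\mathbf j}>\nu^{-\gamma}$ therefore give at most $\nu$ expressions
$f_1(h)\cdots f_k(h)\,t$ with admissible $f_l$. The remaining terms have total norm
at most $\|L\|\nu^{-\gamma}|h|_*^k$, which suffices if $\mu=0$.

If $\mu=1/2$, the remaining terms add up to $T(w,\dots,w)$, where
\[
T(w^1,\dots,w^k)=\sum_{\tau_{\mathbf j}\le\nu^{-\gamma}}
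\tau_{\mathbf j}\,L(P_{j_1}w^1,\dots,P_{j_k}w^k).
\]
The first part of Lemma~\ref{lem:multi}, in a basis adapted to the $P_j$, shows
that $T$ is defined on $H^k$ and that $\|T\|_{\HS}\le\nu^{-\gamma}\|L\|$. By the
second part, $\nu$ further products reduce the error to
$\|L\|\nu^{-\gamma-1/2}|w|^k$.

In both cases we have used at most $2\nu$ products. The claim follows from the
polarization identity
\[
f_1\cdots f_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}
\epsilon_1\cdots\epsilon_k\,(\epsilon_1f_1+\dots+\epsilon_kf_k)^k.
\]

\medskip
\emph{Step 3. Local approximation.} Fix $n\ge1$ and $a\in V$, and put
$\eta=4^{-\rho}/2$. For $1\le k\le\log_4n$ apply Step~2 to $L_{a,k}$ with
$\nu=\lceil n4^{-k}\rceil\le2n4^{-k}$. Keep the constant term and omit the terms
with $k>\log_4n$. This produces a map $\Pi_a$ that is a sum of at most $5n$ terms
$f(u-a)^kt$ with $k\le\log_4n$.

If $u\in V$ and $|u-a|_*\le\eta$, the error in degree $k\ge1$ is at most
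$M(4^k/n)^\rho\eta^k=M2^{-k}n^{-\rho}$. This also holds in the omitted degrees,
since there $4^k/n>1$. Hence
\begin{equation}\label{eq:local}
\|G(u)-\Pi_a(u)\|\le Mn^{-\rho}\qquad\text{if }u\in V,\ |u-a|_*\le\eta.
\end{equation}
We also need a bound far from $a$. Let $\Delta$ be the diameter of $V$ in
$|\cdot|_*$. By \eqref{eq:homog},
\begin{equation}\label{eq:growth}
\sup_{u\in V}\|\Pi_a(u)\|\le2M\sum_{0\le k\le\log_4n}\Delta^k\le CMn^B,
\end{equation}
where $B$ and $C$ depend only on $\Delta$.

\medskip
\emph{Step 4. Patching.} Choose $J$ so that $\sum_{j>J}|P_ju|/\tau_j\le\eta/4$ on
$V$. Let $P=P_0+\dots+P_J$ and $m=\operatorname{rank}P$. The closure of $PV$ is
compact. So there are $a_1,\dots,a_r\in V$ and smooth functions $\chi_i\ge0$ on
$PH$ whose sum is $1$ on $PV$ and such that $\chi_i(z)=0$ when
$|z-Pa_i|_*\ge\eta/2$. These choices do not depend on $n$ or $G$. If $u\in V$ and
$\chi_i(Pu)\ne0$, then $|u-a_i|_*\le\eta$. By \eqref{eq:local},
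\[
\Bigl\|G(u)-\sum_{i=1}^r\chi_i(Pu)\,\Pi_{a_i}(u)\Bigr\|\le Mn^{-\rho},\qquad u\in V.
\]

Fix $\varepsilon>0$. Since $\chi_i$ is infinitely differentiable, Jackson's theorem
gives a polynomial of degree $O(n^\varepsilon)$ that approximates it on $PV$ within
$Cn^{-B-\rho}$. By \eqref{eq:growth}, substituting these polynomials leaves an
error of at most $CMn^{-\rho}$. The resulting map is a sum of at most $5rn$ terms.
Each is a vector of $Y$ multiplied by a polynomial of degree $O(n^\varepsilon)$ in
$m+1$ admissible functionals. Lemma~\ref{lem:poly} yields
\[
E_N(G,V)\le CMn^{-\rho}\qquad\text{for }N\ge Cn^{1+\varepsilon(m+2)}.
\]
It remains to choose $\varepsilon$ with $\alpha(1+\varepsilon(m+2))\le\rho$ and to
note that $E_0(G,V)\le M$.
\end{proof}

We can now prove the main approximation theorem.

\begin{theorem}\label{thm:upper}
Let $V$ be a compact subset of a locally convex space $X$, and let $G$ be analytic
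near $V$ with values in a Banach space $Y$. Then
\[
E_n(G,V)=O(n^{-\alpha})
\]
in each of the following cases:
\begin{itemize}
\item[(a)] $Y$ is a Hilbert space, $s(V)>1/2$ and $0<\alpha<s(V)$;
\item[(b)] $Y$ is arbitrary and $0<\alpha<s(V)-1/2$;
\item[(c)] $Y$ is arbitrary, the topology of $X$ is generated by Hilbertian
seminorms, and $0<\alpha<s(V)$.
\end{itemize}
Moreover, for fixed $p$ one has $E_n(G,V)\le CM(n+1)^{-\alpha}$ for all
$G\in\mathcal A(V,p,M)$, with $C$ independent of $G$ and $M$.
\end{theorem}

\begin{proof}
By \eqref{eq:uniform} it is enough to prove the last statement. We work with the
set $\pi_pV\subset X_p$, whose Hilbert exponent is at least $s(V)$.

In case (a) choose $\max(\alpha,1/2)<\alpha_1<s(V)$, and in case (b) choose
$\alpha+1/2<\alpha_1<s(V)$. Theorem~\ref{thm:factor} with exponent $\alpha_1$
provides a space $H$ to which Proposition~\ref{prop:construction} applies with
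$\beta=\alpha_1-1/2$. In both cases $\alpha<\beta+\mu$.

In case (c) we enlarge $p$ to a Hilbertian seminorm, which only enlarges the class
$\mathcal A(V,p,M)$. Then $\pi_p$ maps into the Hilbert space $H=X_p$, and the
proposition applies with any $\beta\in(\alpha,s(V))$.
\end{proof}

For the converse we allow a larger class of approximants. For $P:V\to\R$ put
\[
R_n(P,V)=\inf\Bigl\{\sup_{u\in V}\Bigl|P(u)-\sum_{l=1}^ng_l(f_l(u))\Bigr|:\
f_l\in X^*,\ g_l\in C(\R)\Bigr\}.
\]
Clearly $R_n\le E_n$, whatever the activation. We use two published results.

\emph{Restricted invertibility} (Bourgain and Tzafriri, in the form of \cite{SS}).
If $B\ne0$ is a matrix with $N$ columns, there is a set of
$\lfloor\|B\|_{\HS}^2/(4\|B\|^2)\rfloor$ indices such that
$\|Bc\|^2\ge\|B\|_{\HS}^2\|c\|_2^2/(4N)$ for all $c$ supported on this set.

\emph{Warren's theorem} \cite{War}. If $N\ge v$, then $N$ real polynomials of degree
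at most $D$ in $v$ variables take at most $(4eDN/v)^v$ sign patterns in
$\{\pm1\}^N$.

\begin{theorem}\label{thm:lower}
Let $V$ be a compact subset of a locally convex space $X$ and let $\alpha>s(V)$.
\begin{itemize}
\item[(a)] There is a continuous linear operator $A$ with values in a Hilbert space
for which $E_n(A,V)$ is not $O(n^{-\alpha})$.
\item[(b)] If $V$ is convex, there is a continuous homogeneous polynomial
$P:X\to\R$ for which $R_n(P,V)$ is not $O(n^{-\alpha})$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $s(V)<\beta<\alpha$ and a continuous linear map $A$ into a Hilbert space $Z$
such that $d_n(AV)$ is not $O(n^{-\beta})$. A network with $n$ neurons takes its
values in a subspace of dimension at most $n$. Thus $E_n(A,V)\ge d_n(AV)$, which
proves (a).

For (b), choose an integer $k\ge3$ with
\begin{equation}\label{eq:k}
(k-2)\alpha>k\beta+\tfrac12.
\end{equation}
For a bounded $k$-linear form $L$ on $Z$ put $P_L(u)=L(Au,\dots,Au)$. Assume, to get
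a contradiction, that $R_n(P_L,V)=O(n^{-\alpha})$ for every $L$. The closed sets
\[
\{L:\ R_n(P_L,V)\le jn^{-\alpha}\text{ for all }n\ge1\},\qquad j=1,2,\dots,
\]
cover the Banach space of $k$-linear forms. By Baire's theorem one of them contains
a ball. Taking differences of approximants, we obtain
\begin{equation}\label{eq:baire}
R_{2n}(P_L,V)\le C\|L\|\,n^{-\alpha}\qquad\text{for all $L$ and $n\ge1$}.
\end{equation}

\medskip
\emph{Step 1. A well-conditioned simplex in $V$.} By the choice of $A$ and the
monotonicity of widths, there are arbitrarily large $m$ with
$d_{8m-1}(AV)>\delta:=(16m)^{-\beta}$. Choose $u_1,\dots,u_{8m}\in V$ that maximize
the volume of the parallelepiped spanned by the vectors $Au_i$. This volume is
positive, and by maximality each $Au_i$ has distance at least $\delta$ from the span
of the others.

Let $Bc=\sum_ic_iAu_i$. The diagonal entries of $(B^*B)^{-1}$ are the inverse
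squares of these distances, so $\tr(B^*B)^{-1}\le8m\delta^{-2}$. Therefore at least
$4m$ singular values of $B$ are at least $\delta/\sqrt2$. In other words,
$\|Bc\|\ge\delta\|Qc\|_2/\sqrt2$ for an orthogonal projection $Q$ of rank $4m$ in
$\R^{8m}$. Restricted invertibility, applied to $Q$, gives $m$ indices, say
$1,\dots,m$, such that $\|Bc\|\ge\delta\|c\|_2/4$ for $c$ supported on them. Hence
there is a linear map
\[
T:Z\to\ell_2^m,\qquad\|T\|\le4/\delta,\qquad TAu_i=e_i\quad(i\le m).
\]

\medskip
\emph{Step 2. Many polynomials of small norm.} Let $N=\binom mk$. Given signs
$\epsilon_I$, indexed by the sets $I=\{i_1<\dots<i_k\}\subset\{1,\dots,m\}$, put
\[
\ell_\epsilon(z^1,\dots,z^k)=\sum_I\epsilon_I\,z^1_{i_1}\cdots z^k_{i_k}.
\]
For fixed unit vectors and random signs, Hoeffding's inequality bounds the
probability of $|\ell_\epsilon|>t$ by $2e^{-t^2/2}$. The unit sphere has a
$1/(2k)$-net with at most $(1+4k)^m$ points, and $\|\ell_\epsilon\|$ is at most twice
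the maximum over $k$-tuples from this net. So $\|\ell_\epsilon\|\le C_k\sqrt m$ for
at least $2^{N-1}$ choices of signs. For these choices the form
$L_\epsilon=\ell_\epsilon(T\cdot,\dots,T\cdot)$ has norm at most $Cm^{k\beta+1/2}$.

Take $n=m^{k-2}$. By \eqref{eq:k} and \eqref{eq:baire},
$R_{2n}(P_{L_\epsilon},V)\to0$ as $m\to\infty$, uniformly in these signs. The simplex
$\Delta_I$ with vertices $u_i$, $i\in I$, lies in $V$, and on it
\[
P_{L_\epsilon}\Bigl(\sum_{i\in I}t_iu_i\Bigr)=\epsilon_I\prod_{i\in I}t_i.
\]
The mean of this function over $\Delta_I$ is $c_k\epsilon_I$, where $c_k>0$ depends
only on $k$. Consequently, for large $m$, each of our $2^{N-1}$ sign vectors is the
vector of signs of the means over the $\Delta_I$ of some sum
$\sum_{l=1}^{2n}g_l\circ f_l$.

\medskip
\emph{Step 3. Counting.} Adding to $f_l$ a small combination of the coordinates of
$TA$, we may assume that the numbers $a_{l,i}=f_l(u_i)$, $i\le m$, are distinct for
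each $l$. This does not change the signs. Let $\Gamma_l^{(k-1)}=g_l$ and
$b_{l,i}=\Gamma_l(a_{l,i})$. By the Hermite--Genocchi formula for divided
differences, the mean of $\sum_lg_l\circ f_l$ over $\Delta_I$ equals
\[
(k-1)!\sum_{l=1}^{2n}\sum_{i\in I}
\frac{b_{l,i}}{\prod_{j\in I\setminus\{i\}}(a_{l,i}-a_{l,j})}.
\]
Multiply this by the positive number
$\prod_l\prod_{i<j,\ i,j\in I}(a_{l,i}-a_{l,j})^2$. We get $N$ fixed polynomials of
degree at most $2nk^2$ in the $4nm=4m^{k-1}$ variables $a_{l,i},b_{l,i}$. By
Warren's theorem they take $\exp(O(m^{k-1}\log m))$ sign patterns. For large $m$ this
is less than $2^{N-1}$, a contradiction.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $s(V)$ is the exact exponent
for Hilbert outputs whenever $s(V)>1/2$. We record two consequences. The first
counts the trunk neurons as well, and gives the exact exponent in the Chen--Chen
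theorem for analytic operators with smooth outputs.

\begin{corollary}\label{cor:cc}
Let $V\subset X$ be compact, $s(V)>1/2$, $0<\alpha<s(V)$, and $K=[0,1]^d$. Let $G$ be
analytic near $V$ with values in $C^r(K)$, where $r>d(4\alpha+1)$ is an integer. Then
for every $n\ge1$ there is a sum \eqref{eq:cc} with $f_i\in X^*$ such that
\[
\sup_{u\in V}\ \sup_{y\in K}\Bigl|G(u)(y)-\sum_{i=1}^nc_i\,
\sigma\bigl(f_i(u)-\theta_i\bigr)\,\sigma(\omega_i\cdot y+\zeta_i)\Bigr|\le Cn^{-\alpha}.
\]
If $V$ is convex, this estimate fails for each $\alpha>s(V)$ for some analytic
operator whose outputs are constant functions.
\end{corollary}

\begin{proof}
Choose $\alpha'>\alpha$ satisfying the same hypotheses. Fix a bounded linear
extension of $C^r(K)$ to $2\pi$-periodic $C^r$ functions, and expand in a Fourier
series:
\[
G(u)(y)=\sum_{j\ge1}G_j(u)\phi_j(y).
\]
Here $\phi_j$ runs through the functions $\cos(\xi\cdot y)$ and $\sin(\xi\cdot y)$ in
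order of increasing $|\xi|$, and $G_j\in\mathcal A(V,p,Cj^{-r/d})$ with a common $p$.
By Theorem~\ref{thm:upper}(a) there is a scalar network $a_j$ with
$n_j=\lfloor nj^{-4}\rfloor$ neurons such that
\[
\sup_V|G_j-a_j|\le Cj^{-r/d}(n_j+1)^{-\alpha'}\le Cj^{4\alpha'-r/d}n^{-\alpha'}.
\]
In particular $|a_j|\le Cj^{-r/d}$ on $V$. On $K$, the function $\phi_j$ is within
$n^{-\alpha'}$ of a Taylor polynomial in $\xi\cdot y$ of degree $O(j+\log n)$. By
Lemma~\ref{lem:poly} it is within $2n^{-\alpha'}$ of a network $\psi_j$ with
$O((j+\log n)^2)$ neurons. Thus $\sum_ja_j(u)\psi_j(y)$ is a sum \eqref{eq:cc} with
$O(n\log^2n)$ terms, and its error is $O(n^{-\alpha'})$. This gives the estimate. For
the last statement take $G(u)(y)=P(u)$ with $P$ from Theorem~\ref{thm:lower}(b), and
fix $y$.
\end{proof}

\begin{corollary}[compare \cite{CD}]
If $V\subset X$ is compact, $s(V)>1/2$, and $G$ is analytic near $V$ with values in a
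Banach space $Y$, then $s(G(V))\ge s(V)$. In particular, if $Y$ is a Hilbert space,
then $d_n(G(V))_Y=O(n^{-\alpha})$ for every $\alpha<s(V)$.
\end{corollary}

\begin{proof}
For each bounded map $A$ on $Y$ we have $d_n(AG(V))\le E_n(A\circ G,V)$, and
Theorem~\ref{thm:upper}(a) applies to $A\circ G$.
\end{proof}

We now ask in which spaces algebraic rates hold on all compact sets. The topology of
a nuclear space is generated by Hilbertian seminorms. We also use Mityagin's
criterion: $X$ is nuclear if and only if for some, equivalently every, $\beta>0$ and
for each continuous seminorm $p$ there is an absolutely convex neighbourhood $W$ of
zero with
\begin{equation}\label{eq:mit}
d_n(\pi_pW)_{X_p}\le C(n+1)^{-\beta},\qquad n\ge0.
\end{equation}
Both facts can be found in \cite{PieN}.

\begin{theorem}\label{thm:nuclear}
\begin{itemize}
\item[(a)] Let $X$ be nuclear, let $V\subset X$ be compact, and let $G$ be analytic
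near $V$ with values in a Banach space. For every $\alpha>0$ there is a neighbourhood
$W$ of zero such that $E_n(G,V+W)=O(n^{-\alpha})$. In particular, $E_n(G,V)$ decays
faster than every power of $n$.
\item[(b)] Let $X$ be a Fr\'echet space that is not nuclear. Then $X$ contains a
compact convex set $V$ with $s(V)=0$. Hence for every $\alpha>0$ there is a
continuous polynomial $P:X\to\R$ for which $R_n(P,V)$ is not $O(n^{-\alpha})$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may take $p$ in \eqref{eq:uniform} to be Hilbertian. Choose $W$ satisfying
\eqref{eq:mit} with $\beta>\alpha$. Since $p$ is bounded on $W$, after rescaling we
have $W\subset\{p<\delta\}$. The set $V+W$ is contained in a multiple of $W$.
Proposition~\ref{prop:construction} therefore applies to $\pi_p(V+W)$ with $H=X_p$.

(b) In a Fr\'echet space the closed convex hull of a compact set is compact, and it
has the same Hilbert exponent. It is thus enough to assume that $s(V)>0$ for every
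compact $V$, and to prove that $X$ is nuclear.

Let $p_1\le p_2\le\dots$ define the topology, and let $B_j$ be the unit ball of
$p_j$. Put
\[
c_n(j,i)=\sup\{d_n(AB_j):\ \|Ax\|\le p_i(x)\text{ on }X\}\in[0,\infty].
\]
We claim that there is $\alpha>0$ with the following property:
\begin{equation}\label{eq:link}
\text{for every $i$ there is $j$ such that }\ \sup_{n\ge0}\,(n+1)^\alpha c_n(j,i)<\infty.
\end{equation}

Note first that the width $d_n$ of a subset of a Hilbert space is the supremum of the
widths of its finite subsets. Indeed, take nearly optimal orthogonal projections for
the finite subsets. A cluster point in the weak operator topology has rank at most
$n$ and approximates the whole set with the same error.

Suppose that the claim is false. For each $l\ge1$ let $i_l$ violate \eqref{eq:link}
with $\alpha=1/l$. For every $j\ge l$ there are then a finite set $F_{l,j}\subset B_j$
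and a map $A_{l,j}$ dominated by $p_{i_l}$ such that
\[
\sup_n\,(n+1)^{1/l}d_n(A_{l,j}F_{l,j})>j^2.
\]
The set $V=\{0\}\cup\bigcup_{l\le j}j^{-1}F_{l,j}$ consists of a null sequence and its
limit, so it is compact. Lemma~\ref{lem:ub} shows that $s(V)\le1/l$ for every $l$.
This contradicts our assumption and proves \eqref{eq:link}.

Next, whenever the factors are finite,
\[
c_{n+m}(l,i)\le c_n(j,i)\,c_m(l,j).
\]
To see this, let $A$ be dominated by $p_i$ and let $\delta>c_n(j,i)$. There is an
orthogonal projection $Q$ of rank at most $n$ with $\|(I-Q)Ax\|\le\delta p_j(x)$.
Hence $d_{n+m}(AB_l)\le d_m((I-Q)AB_l)\le\delta c_m(l,j)$.

Iterating \eqref{eq:link}, we find for each $i$ an index $j$ with
$c_n(j,i)\le C(n+1)^{-3}$ for all $n\ge0$. Thus $\pi_{p_i}B_j$ is a bounded subset of
$X_{p_i}$ with Hilbert exponent at least $3$. By Theorem~\ref{thm:factor} its widths
in $X_{p_i}$ are $O(n^{-2})$. Mityagin's criterion shows that $X$ is nuclear. The
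statement about polynomials follows from Theorem~\ref{thm:lower}(b).
\end{proof}

\begin{remark}
As in the architecture of \cite{Ism}, a neuron may evaluate any continuous linear
functional. We count neurons, and we do not bound the weights or the cost of
evaluating the functionals. This differs from \cite{HSZ}, where the encoder is fixed
and all network parameters are counted. Our results determine exponents and leave
factors $n^{o(1)}$ open. Outside case (c) of Theorem~\ref{thm:upper}, they do not
settle the borderline $s(V)=1/2$, and they do not give the exact exponent for each
individual non-Hilbert output space.
\end{remark}

\section{Examples illustrating Theorem~\ref{thm:upper}}

Two elementary observations will be used.

First, let $V$ be the unit ball of a Hilbert space with a Riesz basis $(v_i)$ such
that $\|v_i\|_X=O(i^{-a})$, $a>1/2$. Then
\begin{equation}\label{eq:basis}
s(V)\ge a.
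\end{equation}
Indeed, on the span of the $v_i$ with $i>n$, a bounded map $A$ has Hilbert--Schmidt
norm $O(n^{1/2-a})$. Its $n$th singular value there is $O(n^{-a})$, so
$d_{2n}(AV)=O(n^{-a})$.

Second, the common kernel of $n$ linear functionals on $\R^{2n}$ contains a Euclidean
unit vector with a coordinate at least $2^{-1/2}$. Indeed, the orthogonal projection
$Q$ onto the kernel has trace at least $n$. So $Q_{ii}\ge1/2$ for some $i$, and we
can normalize $Qe_i$.

\medskip
\noindent\textbf{Example 1.}
If $X$ is a Hilbert space, then $s(V)=\kappa(V)$, and Theorem~\ref{thm:upper}(c)
applies without any threshold. Let $(e_j)$ be an orthonormal basis and
\[
V=\Bigl\{\sum_jc_je_j:\ |c_j|\le j^{-r}\Bigr\},\qquad r>1/2.
\]
Truncation and averaging over random signs give $d_n(V)\asymp n^{1/2-r}$. The exact
exponent for uniform approximation of analytic operators on $V$ is therefore $r-1/2$.

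\medskip
\noindent\textbf{Example 2.}
Let $X=C(\T^d)$, an input space of the Chen--Chen theorem. Let $V$ be the unit ball
of the Sobolev space $H^r(\T^d)$, where $r>d/2$ is an integer. The trigonometric
basis and \eqref{eq:basis} give $s(V)\ge r/d$. The inclusion $A:X\to L_2$ gives the
reverse inequality. Thus
\[
s(V)=r/d.
\]
For instance, fix $\varphi\in L_2(\T^d)$ with mean zero, and let $G(u)\in H^1(\T^d)$
be the solution with mean zero of
\[
-\operatorname{div}(e^u\nabla w)=\varphi.
\]
This operator is analytic on $X$, since exponentiation and operator inversion are
analytic. Hence $E_n(G,V)=O(n^{-\alpha})$ for every $\alpha<r/d$.

The same set shows that the loss of $1/2$ in Theorem~\ref{thm:upper}(b) cannot be
reduced. Take $2n$ smooth bumps with disjoint supports, $H^r$-norm $1$ and height
$\asymp n^{1/2-r/d}$. By the second observation, any $n$ functionals vanish at some
$u\in V$ with $\|u\|_\infty\ge cn^{1/2-r/d}$. So the identity operator into $C(\T^d)$
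has $E_n\ge c'n^{1/2-r/d}$. By the same argument, $n$ sensors fixed before the
operator is known leave an error of this order for some point evaluation functional.
The uniform estimate in case (a) thus requires functionals adapted to the operator.

\medskip
\noindent\textbf{Example 3.}
Let $V$ be the same ball, now regarded as a subset of $X=L_q(\T^d)$, $1\le q\le2$.
Then
\[
s(V)=\frac rd+\frac1q-\frac12.
\]
The lower bound is \eqref{eq:basis} for a smooth periodic wavelet basis. For the
upper bound, divide $\T^d$ into $m$ equal cubes $Q$ and put
$A_mu=(m^{1-1/q}\int_Qu)_Q$. These maps are uniformly bounded from $L_q$ into
$\ell_q^m$, and hence into $\ell_2^m$. Using one nonnegative bump in each cube, we see
that $A_mV$ contains a Euclidean ball of radius $cm^{1/2-1/q-r/d}$. Now apply
Lemma~\ref{lem:ub}.

The widths of $V$ in $L_q$ have the classical order $n^{-r/d}$. For $q=1$, therefore,
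all analytic operators into Hilbert space are approximated with an exponent larger by
$1/2$ than the width exponent of the input set. This is the extreme case of
Remark~\ref{rem:kappa}.

\medskip
\noindent\textbf{Example 4.}
We show that the threshold $1/2$ cannot be lowered. Let $q\ge4$ be an even integer,
$X=\ell_q$, and
\[
V=\Bigl\{x:\ \sum_ix_i^2/w_i^2\le1\Bigr\},\qquad P(x)=\sum_ix_i^q,
\]
where $1\ge w_1\ge w_2\ge\dots>0$ and $w_i\to0$. The set $V$ is compact and convex.
We claim that $s(V)\ge1/2-1/q$.

Let $\|A\|\le1$ and $d_{n-1}(AV)>\delta>0$, and let $q'$ be the conjugate exponent.
The singular value decomposition of $A\operatorname{diag}(w_i)$ on $\ell_2$ gives an
$n$-dimensional space of vectors $z$ with
\[
\|A^*z\|_2\ge\delta\|z\|\ge\delta\|A^*z\|_{q'}.
\]
Let $g$ be a standard Gaussian vector in the image of this space under $A^*$, with
the norm of $\ell_2$. The variances of its coordinates are at most $1$ and add up to
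$n$. Since $q'<2$,
\[
n^{q'/2}\ge\mathbb E\|g\|_2^{q'}\ge\delta^{q'}\,\mathbb E\|g\|_{q'}^{q'}
=c\,\delta^{q'}\sum_i(\mathbb Eg_i^2)^{q'/2}\ge c\,\delta^{q'}n.
\]
Hence $\delta\le Cn^{1/q-1/2}$, as claimed. This is the classical estimate for the
Weyl numbers of the inclusion $\ell_{q'}\subset\ell_2$; see \cite{PieE}.

On the other hand, by the second observation any $n$ functionals vanish at some
$x\in V$ with a coordinate at least $2^{-1/2}w_{2n}$. An approximant that depends only
on these functionals takes the same value at $x$ and at $0$. Therefore
\[
R_n(P,V)\ge2^{-1-q/2}\,w_{2n}^q.
\]
The right-hand side can tend to zero as slowly as we wish, while $1/2-1/q$ can be
arbitrarily close to $1/2$. The bound holds for branch networks of any depth that use
$n$ functionals.

\medskip
\noindent\textbf{Example 5.}
The spaces $\mathcal S(\R^d)$, $\mathcal D(U)$ and $C^\infty(U)$, and their strong
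duals, are nuclear. By Theorem~\ref{thm:nuclear}(a), on any compact subset of these
spaces every analytic operator is approximated faster than any power of $n$. Each
fixed algebraic rate even holds uniformly on an open neighbourhood of the compact
set. In contrast, Theorem~\ref{thm:nuclear}(b) applies to $\ell_p$, $c_0$,
$L_p[0,1]$, $C[0,1]$ and every other infinite-dimensional Banach space. It also
applies to the non-normable Fr\'echet space $C(\R)$.

\section{Conclusion}

For analytic operators with Hilbert outputs, the rate of approximation by topological
DeepONets on a compact set $V$ is governed by the linear images of $V$ in Hilbert
space. If their worst width exponent $s(V)$ exceeds $1/2$, it is the exact
approximation exponent, in every locally convex space. On convex sets it is also exact
for scalar functionals and for Chen--Chen sums with smooth outputs. Below $1/2$, even
a polynomial may be approximated arbitrarily slowly.

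Although universality holds in all locally convex spaces, the rates distinguish
between them. Among Fr\'echet spaces, the nuclear ones are exactly those in which
every compact set has a positive approximation exponent.

\end{document}
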